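\documentclass[runningheads,envcountsame,a4paper]{llncs}

\usepackage{amssymb,amsmath}
\usepackage{enumerate}
\usepackage{tikz}
\usetikzlibrary{automata}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\seq}[1]{\left<#1\right>}
\newcommand{\op}[1]{\mathsf{#1}}
\newcommand{\ov}[1]{\overline{#1}}

\title{Universality for Weighted Automata on Infinite Words Is Undecidable with Two States and Two Letters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Weighted Automata with Two States and Two Letters}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study integer weighted automata that accept an infinite word when a nonempty prefix of it labels a path of weight zero to a final state. Their universality problem was known to be undecidable for three states. We prove that it is undecidable for two states over a binary alphabet, even if the automaton is fixed apart from the weight of one transition. Neither the number of states nor the number of letters can be lowered. In particular, we characterize the universal one-state automata and show that recognizing them is NP-complete for weights written in binary. As an application we obtain a weighted word game with fixed moves in which the winner from a given initial word is undecidable.
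\end{abstract}

\section{Introduction}

Many questions about infinite-state systems and games become undecidable as soon as a small amount of memory is available, and much work has gone into finding out exactly how small. For example, robot games are decidable on the integer line \cite{AR13} and undecidable in the plane \cite{NPR16}. The smallest cases tend to need their own encodings, since the usual simulations keep a part of the computation in a finite control that is no longer there.

In this paper we locate this border for the universality problem of integer weighted automata on infinite words. Such an automaton adds up the weights of its transitions, and it accepts an infinite word if some nonempty prefix can be read with total weight zero, ending in a final state. The problem asks whether all infinite words are accepted.

Halava and Harju \cite{HH99} proved that the corresponding problem on finite words is undecidable. Halava, Harju, Niskanen and Potapov \cite{HHNP15} proved undecidability on infinite words for automata with five states, and applied it to Attacker-Defender games on words, matrices and braids. Later they lowered the number of states to three \cite{HHNP23}, which is the best bound known to us. In the same paper they built a universal automaton with fixed transitions and an additional integer input. Both bounds come from the infinite Post Correspondence Problem. That problem is decidable over a binary domain alphabet \cite{HHK03}, so a reduction that keeps the alphabet, as the one in \cite{HHNP15} does, cannot reach two letters. The standard coding of letters by binary blocks costs additional states.

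We show that universality is undecidable for automata with \emph{two states and two letters} (Theorem~\ref{main}). Each state has one loop for each letter, and all other transitions go from the first state to the second. The automaton is the same in all instances, except for the weight of a single transition.

We then show that two states are necessary. A one-state automaton is universal exactly when every pair of letters satisfies two arithmetic conditions, and testing these is NP-complete for binary weights (Theorem~\ref{one}). Consequently, universality for $n$ states and $m$ letters is decidable if and only if $n=1$ or $m=1$. Finally, we check that the two-state automaton still supports the application to word games from \cite{HHNP15}, with all moves of both players fixed (Theorem~\ref{game}).

Two ideas are taken from \cite{HH99,HHNP15}: the automaton accepts the words that contain an error, and one counter holds a position together with a code of a symbol. We also simulate a machine on rows that double in length. This idea goes back to Robinson's proof that tiling the hyperbolic plane from a given seed tile is undecidable \cite{Rob78}, and we prove the one-dimensional variant that we need. The new step is a binary encoding in which every kind of error, including a wrong beginning and a malformed block, is detected by one change of state.

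Proofs that are omitted from the main text are given in full in the Appendices.

\section{Notations and Definitions}

For a finite nonempty alphabet $A$, we write $A^*$ and $A^\omega$ for the sets of finite and infinite words, and $\varepsilon$ for the empty word. The letters of a word $w$ are $w(1),w(2),\ldots$. A finite word $u$ has length $|u|$, contains $|u|_a$ occurrences of the letter $a$, and has the reversal $u^R$. We let $\N=\{0,1,2,\ldots\}$.

We use the model of \cite{HHNP15}. An \emph{integer weighted automaton} $\A=(Q,A,\sigma,q_0,F,\Z)$ has a finite set of states $Q$, an initial state $q_0$, final states $F\subseteq Q$ and a finite set of transitions $\sigma\subseteq Q\times A\times Q\times\Z$. The transition $\seq{q,a,q',z}$ leads from $q$ to $q'$ and has \emph{label} $a$ and \emph{weight} $z$. Automata are \emph{complete}: every state has an outgoing transition for every letter. The label of a path is the concatenation of its labels, and its weight is the sum of its weights.

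A finite path is \emph{accepting} if it is nonempty, leads from $q_0$ to a state in $F$, and has weight $0$. The language of $\A$ is
\[
L(\A)=\{w\in A^\omega\mid \text{some prefix of $w$ labels an accepting path}\}.
\]
By completeness, such a path extends to an infinite path labelled by $w$. Words outside $L(\A)$ are \emph{rejected}. Under \emph{reverse acceptance} the prefix is read backwards:
\[
L_R(\A)=\{w\in A^\omega\mid p^R \text{ labels an accepting path for some prefix $p$ of $w$}\}.
\]

The \emph{Universality Problem} asks whether $L(\A)=A^\omega$. By K\"onig's lemma this holds if and only if, for some $n$, every word of length $n$ has a prefix that labels an accepting path. The problem is therefore recursively enumerable, that is, it belongs to $\Sigma^0_1$. Completeness for $\Sigma_1^0$ refers to many-one reductions.

A \emph{two-counter machine} has finitely many states and transitions $(p,o,p')$, where $o$ is one of $\op{skip}$, $\op{inc}_r$, $\op{dec}_r$, $\op{zero}_r$, with $r\in\{1,2\}$. A configuration $(p,n_1,n_2)$ consists of a state and two natural numbers. The operations $\op{inc}_r$ and $\op{dec}_r$ change $n_r$ by $+1$ and $-1$, and the others leave the counters unchanged. The operation $\op{dec}_r$ is enabled only if $n_r>0$, and the \emph{zero test} $\op{zero}_r$ only if $n_r=0$. By Minsky's theorem \cite[Ch.~14]{Min67}, there is a deterministic two-counter machine $\mathcal M$ with a state $p_0$ such that the set
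\[
K=\{i\in\N\mid \text{the computation of $\mathcal M$ from $(p_0,i,0)$ is finite}\}
\]
is $\Sigma^0_1$-complete. We fix $\mathcal M$ and $K$ throughout.

\section{Universality for Small Weighted Automata on $A^\omega$}

\subsection{Two States and Two Letters}

Consider a path that stays in $q_0$, moves to $q_1$ on the $s$th letter, and stops after the $t$th letter. If the first $s$ letters each add one unit and the others each subtract one, then the counter holds $2s-t$. Two states can thus compare a position with a position about twice as far from the beginning. We first give an undecidable problem that uses only comparisons of this kind.

Let $E_0,E_1,E_2$ be binary relations on a finite set $X$. A sequence $x_0,x_1,\ldots$ over $X$ is a \emph{solution} if
\begin{equation}\label{solution}
(x_n,x_{2n+j})\in E_j\qquad\text{for all $n\ge0$ and $j\in\{0,1,2\}$.}
\end{equation}

\begin{lemma}\label{doubling}
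There are a set $X=\{0,1,\ldots,k\}$ with $k\ge1$, relations $E_0,E_1,E_2$ on $X$ and an element $x^\circ\in X$ with the following properties.
\begin{enumerate}[(i)]
\item In every solution, $x_n=0$ if and only if $n=0$.
\item Let $i\in\N$ and $m=4^{i+1}-1$. Then $i\in K$ if and only if every solution has $x_m=x^\circ$.
\end{enumerate}
\end{lemma}

The positions from $2^j$ to $2^{j+1}-1$ hold the $j$th configuration of a machine that guesses an input and runs $\mathcal M$ on it. The neighbours $n$ and $n+1$ communicate through the position $2n+2$, which is related to both. The beginning is recognized because $0$ is the only position with $2n=n$. The condition $x_m\ne x^\circ$ forces the guessed input to be $i$. The proof is in Appendix~A.

We fix the data of Lemma~\ref{doubling} and encode sequences over $X$ by words over $A=\{a,b\}$. Put $\ell=2k+1$, and cut a word $w\in A^\omega$ into \emph{blocks} of length $\ell$, numbered from $0$. The word is \emph{balanced} if every block contains exactly $k$ letters~$a$. The \emph{value} $x_n$ of block $n$ is the number of letters $a$ among its first $k$ letters. Every sequence over $X$ is the sequence of values of a balanced word, since the block $a^xb^{k-x}a^{k-x}b^{x+1}$ has value $x$.

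The automaton has no states with which to count the letters of a block. Instead it uses the \emph{height} of a word $u$,
\[
\eta(u)=(k+1)|u|_a-k|u|_b=\ell|u|_a-k|u|.
\]
As $k$ and $\ell$ are coprime, $\eta(u)$ determines $|u|$ modulo $\ell$. The prefixes of a balanced word have bounded heights, and the prefix that ends with the $k$th letter of a block of value $x$ has height
\[
\theta(x)=\ell x-k^2 .
\]
So one bounded number tells both that we are at the $k$th letter of a block and what the value of this block is.

To keep three numbers in one counter, put $M=2\ell^2+1$ and
\[
[d,h,h']=M^2d+Mh+h'.
\]
For $j\in\N$ and $x,x'\in X$, let
\[
\tau_j(x,x')=[\,k-j\ell,\ \theta(x),\ \theta(x')\,].
\]
The finite set of \emph{error codes} is $T=T_1\cup T_2$, where
\begin{align*}
T_1&=\{[d,h,h']\mid d\in\{0,1\},\ |h|\le\ell^2,\ 0<|h'|\le\ell^2,\ \ell\text{ divides }h'\},\\
T_2&=\{\tau_j(x,x')\mid j\in\{0,1,2\},\ (x,x')\in X^2\setminus E_j\}.
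\end{align*}
The automaton $\A$ has the states $q_0,q_1$ and, for all $c\in A$ and $\tau\in T$, the transitions
\begin{align}
&\seq{q_0,c,q_0,\ M^2+(M+1)\eta(c)},\label{loop0}\\
&\seq{q_0,c,q_1,\ M^2+(M+1)\eta(c)-\tau},\label{cross}\\
&\seq{q_1,c,q_1,\ -M^2+\eta(c)};\label{loop1}
\end{align}
see Figure~\ref{fig}. Its initial state is $q_0$, and $F=\{q_1\}$. For $z\in\Z$, let $\A_z$ be $\A$ with the one additional transition $\seq{q_0,b,q_1,z}$. For $m\in\N$, put
\[
z(m)=M^2+(M+1)\eta(b)-\tau_m(0,x^\circ).
\]

\begin{figure}
\begin{center}
\begin{tikzpicture}[->,>=stealth,initial text={}]
\node[state,initial] (p) at (0,0) {$q_0$};
\node[state,accepting] (q) at (6.5,0) {$q_1$};
\path (p) edge[loop above] node {$(c,\ M^2+(M+1)\eta(c))$} (p)
      (q) edge[loop above] node {$(c,\ -M^2+\eta(c))$} (q)
      (p) edge node[above] {$(c,\ M^2+(M+1)\eta(c)-\tau)$} (q)
      (p) edge[dashed,bend right=20] node[below] {$(b,z)$} (q);
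\end{tikzpicture}
\end{center}
\caption{\label{fig}The automaton $\A$, where $c\in\{a,b\}$ and $\tau\in T$. Adding the dashed edge gives $\A_z$.}
\end{figure}

\begin{lemma}\label{rejected}
Let $w\in A^\omega$ have the values $x_0,x_1,\ldots$, and let $m\in\N$.
\begin{enumerate}[(i)]
\item $w\notin L(\A)$ if and only if $w$ is balanced and $x_0,x_1,\ldots$ is a solution.
\item $w\notin L(\A_{z(m)})$ if and only if $w\notin L(\A)$ and $x_m\neq x^\circ$.
\end{enumerate}
Making $q_0$ final as well changes neither $L(\A)$ nor any $L(\A_z)$.
\end{lemma}

The codes in $T_1$ detect the first unbalanced block, and the codes in $T_2$ detect violations of \eqref{solution}. The proof is in Appendix~A.

\begin{theorem}\label{main}
The universality problem is undecidable for integer weighted automata with two states over a binary alphabet. More precisely, for the fixed automaton $\A$ above, the set $\{z\in\Z\mid L(\A_z)=A^\omega\}$ is $\Sigma^0_1$-complete. The same holds if both states are final.
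\end{theorem}
\begin{proof}
We saw in Section~2 that the set is in $\Sigma^0_1$. Given $i\in\N$, compute $m=4^{i+1}-1$ and $z(m)$. Every sequence over $X$ is encoded by a balanced word. Hence, by Lemma~\ref{rejected}, the automaton $\A_{z(m)}$ is universal if and only if every solution has $x_m=x^\circ$. By Lemma~\ref{doubling}, this is equivalent to $i\in K$. \qed
\end{proof}

The instance can also be moved from the automaton to the word.

\begin{corollary}\label{prefix}
For the fixed automaton $\A$, it is undecidable whether a given word $u\in A^*$ satisfies $uA^\omega\subseteq L(\A)$.
\end{corollary}
\begin{proof}
Let $m=4^{i+1}-1$. By Lemmas~\ref{doubling} and~\ref{rejected}, we have $i\in K$ if and only if the inclusion holds for each of the finitely many words $u$ of length $(m+1)\ell$ whose last block has a value other than $x^\circ$. \qed
\end{proof}

\begin{corollary}
It is undecidable whether $L_R(\B)=A^\omega$ for integer weighted automata $\B$ with two states over a binary alphabet.
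\end{corollary}
\begin{proof}
Reverse all transitions of $\A_z$, and make $q_1$ initial and $q_0$ the only final state. The resulting automaton $\B$ is complete because of its loops, and $L_R(\B)=L(\A_z)$. \qed
\end{proof}

\subsection{One State}

Let $\B$ be a one-state automaton over any alphabet $A$. We assume that its state is final, as otherwise $L(\B)$ is empty. Let $W_a$ be the nonempty set of weights of the transitions labelled by $a$. The weights of the paths labelled by $u$ form the sumset
\[
W(u)=W_{u(1)}+\cdots+W_{u(|u|)},\qquad W(\varepsilon)=\{0\}.
\]
It turns out that universality depends only on pairs of letters.

\begin{theorem}\label{one}
The one-state automaton $\B$ is universal if and only if the following conditions hold for all letters $a,b\in A$, not necessarily distinct.
\begin{description}
\item[\normalfont(U1)] $0\in W(ba^n)$ for some $n\geq0$.
\item[\normalfont(U2)] There is no $d\ge2$ such that $W_a$ lies in one residue class modulo $d$ and $W_b$ lies in a different one.
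\end{description}
With weights written in binary, universality for one-state automata is NP-complete, and it is NP-hard already for two letters.
\end{theorem}

Condition (U1) says that $ba^\omega$ is accepted. It is not sufficient alone: it holds for $W_a=\{-1,2\}$ and $W_b=\{-2,1\}$, but counting modulo $3$ shows that $a(ab)^\omega$ is rejected. The proof of the theorem is in Appendix~B.

\begin{corollary}
Let $n,m\geq1$. The universality problem for integer weighted automata with $n$ states and $m$ letters is decidable if and only if $n=1$ or $m=1$.
\end{corollary}
\begin{proof}
For $n,m\ge2$, add unreachable states and copies of the letter $a$ to the automata of Theorem~\ref{main}. For $n=1$, use Theorem~\ref{one}. For $m=1$ there is only one infinite word, so we ask whether an accepting path exists. Once its first transition and its last state are chosen, this is a reachability question between two configurations of an integer vector addition system with states, which is decidable \cite{HH14}. \qed
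\end{proof}

\section{Applications to Attacker-Defender Games}

In the \emph{weighted Word Game} of \cite{HHNP15}, a position is a pair consisting of an element of a free group and an integer. Each player has a finite set of such pairs as moves. A move multiplies the group element from the right and adds to the integer. In every round Defender moves first and Attacker second, and Attacker wins if some round ends in the position $(\varepsilon,0)$.

These games are known to be undecidable \cite{HHNP15}, and by \cite{NPR16} a free group of rank one suffices. The automaton $\A$ yields a single game in which Defender only chooses between two letters and the initial word is the whole input.

\begin{theorem}\label{game}
There is a weighted Word Game over the free group of rank two, with fixed moves for both players, in which Defender has two moves, both of weight zero, and for which it is undecidable whether Attacker has a winning strategy from a given position $(v,0)$.
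\end{theorem}

The construction follows the scheme of \cite{HHNP15}. Defender spells out a word, and at some moment Attacker starts to erase it along a path of $\A$ read backwards. The proof, by reduction from Corollary~\ref{prefix}, is in Appendix~C.

\section*{Appendix A}

\subsection*{Proof of Lemma~\ref{doubling}}

We first let the machine guess its input, then describe its computations by sequences of rewriting rules, and finally put the conditions on these sequences in the form \eqref{solution}.

\paragraph{Step 1: guessing the input.}
We build a nondeterministic machine $\mathcal M'$. Replace each transition $(p,o,p')$ of $\mathcal M$ by $(p,o,\hat p')$ and $(\hat p',\op{skip},p')$, where $\hat p'$ is a new copy of $p'$. Add new states $g,g'$ and the transitions
\[
(g,\op{inc}_1,g'),\qquad (g',\op{skip},g),\qquad (g,\op{zero}_2,p_0).
\]
Computations of $\mathcal M'$ start from $(g,0,0)$, and their steps are numbered from $1$.

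A computation that stays in $\{g,g'\}$ makes no zero test. Any other computation goes round the cycle some number $i'$ of times and enters $(p_0,i',0)$ by a zero test in step $2i'+1$. From then on it performs the operations of $\mathcal M$ in the even steps and $\op{skip}$ in the odd steps. Its only zero test in an odd step is therefore the one in step $2i'+1$. It follows that
\begin{equation}\label{guess}
i\notin K\iff
\begin{array}{l}\text{$\mathcal M'$ has an infinite computation}\\ \text{whose step $2i+1$ is a zero test.}\end{array}
\end{equation}

\paragraph{Step 2: rows of doubling length.}
The \emph{symbols} are the states of $\mathcal M'$ together with $c_1,c_2,\square,\triangleright,\$$. The \emph{modes} are $I,C,D_1,D_2,Z_1,Z_2$. A \emph{rule} $(\mu,\ \xi\to\xi_0\xi_1,\ \mu')$ has an entry mode $\mu$, one symbol on its left side, two symbols on its right side, and an exit mode $\mu'$. Let $Y$ be the following finite set of rules, where $r\in\{1,2\}$ and the transitions are those of $\mathcal M'$.
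\[
\begin{array}{l@{\qquad}l}
(I,\ \triangleright\to g\,\$,\ I) & \\
(I,\ p\to p'\square,\ C) & \text{for each transition }(p,\op{skip},p'),\\
(I,\ p\to p'c_r,\ C) & \text{for each transition }(p,\op{inc}_r,p'),\\
(I,\ p\to p'\square,\ D_r) & \text{for each transition }(p,\op{dec}_r,p'),\\
(I,\ p\to p'\square,\ Z_r) & \text{for each transition }(p,\op{zero}_r,p'),\\
(C,\ \xi\to\xi\square,\ C) & \text{for }\xi\in\{c_1,c_2,\square\},\\
(\mu,\ \xi\to\xi\square,\ \mu) & \text{for }\mu\in\{D_r,Z_r\},\ \xi\in\{c_{3-r},\square\},\\
(D_r,\ c_r\to\square\square,\ C) & \\
(\mu,\ \$\to\square\,\$,\ I) & \text{for }\mu\in\{C,Z_1,Z_2\}.
\end{array}
\]
Let $y^*$ be the first rule in the list, and let $y^\circ=(C,\ \$\to\square\,\$,\ I)$. Write $(y,y')\in H$ if the exit mode of $y$ is the entry mode of $y'$. For $j\in\{0,1\}$, write $(y,y')\in V_j$ if the symbol $\xi_j$ on the right side of $y$ is the left side of $y'$. A \emph{derivation} is an infinite sequence $y_1,y_2,\ldots$ of rules such that $y_1=y^*$ and, for all $n\geq1$,
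\[
(y_n,y_{n+1})\in H,\qquad (y_n,y_{2n})\in V_0,\qquad (y_n,y_{2n+1})\in V_1 .
\]
\emph{Row} $j$ consists of the positions $2^j,\ldots,2^{j+1}-1$, and its \emph{word} is the concatenation of the left sides of the rules in it. The conditions $V_0,V_1$ say exactly that the word of row $j+1$ is the concatenation of the right sides in row $j$.

A word $pu\$$ with $u\in\{c_1,c_2,\square\}^*$ \emph{represents} the configuration $(p,|u|_{c_1},|u|_{c_2})$. Row $1$ is entered in mode $I$, and its word $g\$$ represents $(g,0,0)$. Suppose that a row is entered in mode $I$ and has the word $pu\$$. Its first rule belongs to a transition $(p,o,p')$. Each later rule, if it exists, is determined by its entry mode and left side. There are three cases.
\begin{itemize}
\item If $o$ is $\op{skip}$ or $\op{inc}_r$, then all symbols $c_1,c_2$ are copied in mode $C$. For $\op{inc}_r$ the first rule adds one $c_r$.
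\item If $o=\op{dec}_r$, then the row can be completed if and only if $u$ contains $c_r$, because mode $D_r$ has no rule for $\$$. The first $c_r$ is erased, the mode becomes $C$, and all other symbols $c_1,c_2$ are copied.
\item If $o=\op{zero}_r$, then the row can be completed if and only if $u$ contains no $c_r$, because mode $Z_r$ has no rule for $c_r$. All symbols $c_{3-r}$ are copied, and $\$$ is reached in mode $Z_r$.
\end{itemize}
Thus the row can be completed exactly when the transition is enabled. In that case the next row is entered in mode $I$, and its word represents the next configuration. The last rule of the completed row differs from $y^\circ$ exactly when $o$ is a zero test.

By induction, derivations correspond to infinite computations of $\mathcal M'$, with row $j\geq1$ performing step $j$. The last position of row $2i+1$ is $m=4^{i+1}-1$. Hence \eqref{guess} gives
\begin{equation}\label{deriv}
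i\in K\iff\text{every derivation has }y_m=y^\circ .
\end{equation}

\paragraph{Step 3: the three relations.}
Let $X=\{\bot\}\cup(Y\times Y\times\{0,1\})$. With $f,f'$ ranging over $Y$ and $e,e'$ over $\{0,1\}$, define
\begin{align*}
E_0&=\{(\bot,\bot)\}\cup\{((y,f,e),(y',y,1-e))\mid (y,y')\in V_0\},\\
E_1&=\{(\bot,(y^*,y^*,0))\}\cup\{((y,f,e),(y',y',0))\mid (y,y')\in V_1\},\\
E_2&=(\{\bot\}\times X)\cup\{((y,f,e),(y',f',e'))\mid y'\in Y,\ (y,f')\in H\}.
\end{align*}

Let $x_0,x_1,\ldots$ be a solution. Taking $n=j=0$ in \eqref{solution} gives $(x_0,x_0)\in E_0$. Since $E_0$ changes the last component of a triple, $x_0=\bot$. Then $E_1$ gives $x_1=(y^*,y^*,0)$. By induction using $E_0$ and $E_1$, every $x_n$ with $n\geq1$ is a triple $(y_n,f_n,e_n)$, and
\begin{equation}\label{shape}
x_n=(y_n,y_n,0)\ \text{ for odd $n$},\qquad x_{2n}=(y_{2n},y_n,1-e_n)\ \text{ for $n\ge1$}.
\end{equation}
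The sequence $y_1,y_2,\ldots$ satisfies the conditions $V_0$ and $V_1$. For $n\geq1$, the relation $E_2$ gives $(y_n,f_{2n+2})\in H$, and $f_{2n+2}=y_{n+1}$ by \eqref{shape}. So $y_1,y_2,\ldots$ is a derivation.

Conversely, given a derivation, put $x_0=\bot$ and define the other $x_n$ recursively by \eqref{shape}. The conditions \eqref{solution} hold for $n=0$ because $y_1=y^*$. For $n\geq1$ they are the conditions $V_0$, $V_1$ and $H$ of the derivation.

Put $x^\circ=(y^\circ,y^\circ,0)$. The number $m=4^{i+1}-1$ is odd, so $x_m=x^\circ$ if and only if $y_m=y^\circ$. Now (ii) follows from \eqref{deriv}. Numbering the elements of $X$ by $0,\ldots,k$, with $0$ for $\bot$, gives (i). \qed

\subsection*{Proof of Lemma~\ref{rejected}}

The loops \eqref{loop0} have weight at least $M^2-(M+1)k$, which is positive since $M>2k$. So no nonempty path from $q_0$ to $q_0$ has weight zero. This proves the last assertion of the lemma.

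Write $\eta_t=\eta(w(1)\cdots w(t))$, with $\eta_0=0$. Then
\begin{equation}\label{mod}
\eta_t\equiv-kt\pmod\ell,\qquad\text{where }\gcd(k,\ell)=1 .
\end{equation}
The word $w$ is balanced if and only if $\eta_{n\ell}=0$ for all $n$. A letter changes the height by at most $\ell$, so
\begin{equation}\label{bound}
\eta_{n\ell}=0\quad\Longrightarrow\quad|\eta_t|\le\ell^2\ \text{ for }n\ell\le t\le(n+1)\ell .
\end{equation}
We also have $|\theta(x)|\le\ell^2$ for $x\in X$. Since $M=2\ell^2+1$, the map $(d,h,h')\mapsto[d,h,h']$ is injective on the triples with $d\in\Z$ and $|h|,|h'|\le\ell^2$. Indeed, reduction modulo $M$ determines $h'$, after which $h$ is determined in the same way, and then $d$.

A path of $\A$ from $q_0$ to $q_1$ labelled by $w(1)\cdots w(t)$ uses exactly one transition \eqref{cross}. If it does so on the $s$th letter with the code $\tau$, then its weight is
\[
sM^2+(M+1)\eta_s-\tau-(t-s)M^2+(\eta_t-\eta_s)=\Phi(s,t)-\tau,
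\]
where
\[
\Phi(s,t)=[\,2s-t,\ \eta_s,\ \eta_t\,].
\]
Therefore $w\in L(\A)$ if and only if $\Phi(s,t)\in T$ for some $1\le s\le t$. Likewise, the additional transition of $\A_{z(m)}$ gives an accepting path if and only if
\begin{equation}\label{extra}
w(s)=b\quad\text{and}\quad\Phi(s,t)=\tau_m(0,x^\circ)\qquad\text{for some }1\le s\le t .
\end{equation}

Assume first that $w$ is not balanced. Let $t$ be the least multiple of $\ell$ with $\eta_t\ne0$, and let $s=\lceil t/2\rceil$. Then $1\le s\le t$ and $2s-t\in\{0,1\}$. We have $|\eta_s|,|\eta_t|\le\ell^2$ by \eqref{bound} and the minimality of $t$, and $\ell$ divides $\eta_t$ by \eqref{mod}. Hence $\Phi(s,t)\in T_1$, and $w\in L(\A)$.

From now on assume that $w$ is balanced. By \eqref{bound}, all $|\eta_t|$ are at most $\ell^2$, so we may compare $\Phi(s,t)$ with a code component by component. If $\ell$ divides $\eta_t$, then $\ell$ divides $t$ by \eqref{mod}, and so $\eta_t=0$. Thus $\Phi(s,t)$ is never in $T_1$.

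Put $t_n=n\ell+k$, so that $\eta_{t_n}=\theta(x_n)$. We claim that, for $j\in\N$, $x,x'\in X$ and $1\le s\le t$,
\begin{equation}\label{claim}
\Phi(s,t)=\tau_j(x,x')\iff
\begin{array}{l}
(s,t)=(t_n,t_{2n+j})\text{ and }(x_n,x_{2n+j})=(x,x')\\ \text{for some }n\geq0 .
\end{array}
\end{equation}
The implication from right to left follows from $2t_n-t_{2n+j}=k-j\ell$. For the converse, $\eta_s=\theta(x)$ and \eqref{mod} give $-ks\equiv-k^2$, that is, $s\equiv k\pmod\ell$. So $s=t_n$ for some $n\geq0$. Next, $2s-t=k-j\ell$ gives $t=t_{2n+j}$. Finally, $x_n=x$ and $x_{2n+j}=x'$ because $\theta$ is injective. This proves \eqref{claim}.

We have $1\le t_n\le t_{2n+j}$ for all $n,j\geq0$, including $n=j=0$. Hence, by \eqref{claim}, some $\Phi(s,t)$ lies in $T_2$ if and only if one of the conditions \eqref{solution} fails. This proves (i).

For (ii), note that $L(\A)\subseteq L(\A_{z(m)})$, and let $w\notin L(\A)$. Then $w$ is balanced and its values form a solution. By \eqref{claim}, condition \eqref{extra} says that $w(t_n)=b$, $x_n=0$ and $x_{2n+m}=x^\circ$ for some $n$. By Lemma~\ref{doubling}(i), $x_n=0$ holds exactly for $n=0$. Moreover, $x_0=0$ means that $w$ begins with $b^k$, so $w(t_0)=b$. Thus \eqref{extra} is equivalent to $x_m=x^\circ$. \qed

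\section*{Appendix B}

\subsection*{Proof of Theorem~\ref{one}}

An infinite word is accepted if and only if $0\in W(p)$ for one of its nonempty prefixes $p$. Note that $W(p)$ does not depend on the order of the letters of $p$.

\paragraph{Necessity.}
If (U1) fails, then $ba^\omega$ is rejected. If (U2) fails, then for each $p\in\{a,b\}^*$ the set $W(p)$ lies in a single residue class modulo $d$. The classes of $W(pa)$ and $W(pb)$ differ, so one of them is nonzero. Choosing such a letter at every step produces a rejected word.

\paragraph{Sufficiency.}
Assume (U1) and (U2), and let $R$ be the largest absolute value of a weight. By (U1) with $b=a$, every set $W_a$ contains an element $\le0$ and an element $\geq0$. Reading a word from left to right, we can choose a weight $\le0$ whenever the current sum is positive and a weight $\geq0$ otherwise. Hence
\begin{equation}\label{greedy}
W(v)\cap[-R,R]\neq\emptyset\qquad\text{for all }v\in A^* .
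\end{equation}

Let $w\in A^\omega$, and let $J$ be the set of letters that occur infinitely often in $w$. Write $w=uw'$ with $u\ne\varepsilon$ and $w'\in J^\omega$, and fix $a\in J$. Applying (U1) to each letter of $u$ and adding up, we get $0\in W(ua^n)$ for some $n\geq0$. Choose $x\in W(u)$ with $-x\in W(a^n)$. It is enough to find a prefix $v$ of $w'$ with $-x\in W(v)$.

If $0\in W_c$ for all $c\in J$, then any prefix $v$ with $|v|_a\geq n$ will do.

Otherwise some $c\in J$ has $0\notin W_c$. Then $W_c$ contains numbers $-\alpha$ and $\beta$ with $\alpha,\beta\geq1$. Put $D=\alpha+\beta$. Consider all triples $(e,y,y')$ with $e\in J$ and $y,y'\in W_e$, and let $d$ be the greatest common divisor of the differences $y-y'$. Then $d\geq1$ and $d$ divides $D$. Each $W_e$ with $e\in J$ lies in one residue class modulo $d$. This is the same class $\rho$ for all $e\in J$, by (U2) if $d\geq2$ and trivially if $d=1$. In particular,
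\begin{equation}\label{residue}
x+n\rho\equiv0\pmod d .
\end{equation}

We set aside two groups of letters. The first will correct the sum modulo $D$, and the second will cancel what remains.

Let $v_1$ be a concatenation of one factor $e^D$ for each triple $(e,y,y')$. Reading this factor with $j$ weights $y$ and $D-j$ weights $y'$ contributes $j(y-y')$ modulo $D$, for any $0\le j<D$. By B\'ezout's identity, every multiple of $d$ is therefore congruent modulo $D$ to an element of $W(v_1)$.

Let $N\geq|x|+R+R|v_1|$ be a multiple of $D$. The set $W(c^N)$ contains $-N\alpha+jD$ for $0\le j\le N$. These are all the multiples of $D$ from $-N\alpha$ to $N\beta$, and they include all the multiples of $D$ in $[-N,N]$.

Now take a prefix $v$ of $w'$ with $|v|\equiv n\pmod d$ that contains every letter at least as often as $v_1c^N$ does. Then $v$ is a permutation of $v_1c^Nv_2$ for some $v_2\in J^*$. Since $d$ divides $|v_1|$ and $N$, we have $|v_2|\equiv n\pmod d$. By \eqref{greedy}, choose $y_2\in W(v_2)$ with $|y_2|\le R$. Then $y_2\equiv n\rho\pmod d$, so $d$ divides $x+y_2$ by \eqref{residue}. Choose $y_1\in W(v_1)$ such that $D$ divides $x+y_1+y_2$. As $|x+y_1+y_2|\le N$, we have $-(x+y_1+y_2)\in W(c^N)$. Hence $-x\in W(v)$, and $w$ is accepted.

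\paragraph{Complexity.}
For letters $a,b$, let $\delta$ be the greatest common divisor of all differences within $W_a$ and all differences within $W_b$, with $\delta=0$ if both sets are singletons. Each of the two sets lies in a single class modulo $d$ if and only if $d$ divides $\delta$. So, for any fixed $y\in W_a$ and $y'\in W_b$, condition (U2) is equivalent to $y-y'\in\delta\Z$. This can be checked in polynomial time.

Condition (U1) says that, for some $y'\in W_b$, the equation $y'+\sum_{y\in W_a}n_yy=0$ has a solution in natural numbers $n_y$. Solvability of linear equations in natural numbers is in NP \cite[Ch.~17]{Sch86}, and there are only $|A|^2$ pairs of letters. Hence universality is in NP.

It is NP-complete to decide, for positive integers $k_1,\ldots,k_r,t$ in binary, whether $t$ is a linear combination of $k_1,\ldots,k_r$ with coefficients in $\N$ \cite{Lue75}; see also \cite[Ch.~18]{Sch86}. Given an instance, let $A=\{a,b\}$ and
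\[
W_a=\{0,k_1,\ldots,k_r\},\qquad W_b=\{-t,1,2\}.
\]
Condition (U2) holds since $W_b$ lies in no single class modulo any $d\geq2$. The words $a^\omega$ and $ab^\omega$ are accepted because $0\in W_a$, and $b^\omega$ is accepted because $0\in W(b^{t+1})$. So the automaton is universal if and only if $ba^\omega$ is accepted. This happens exactly when $t\in W(a^n)$ for some $n$, that is, when $t$ is such a combination. \qed

\section*{Appendix C}

\subsection*{Proof of Theorem~\ref{game}}

We work in the free group generated by $a,b,\#,q_0,q_1$, and write $\ov x$ for the inverse of $x$. This group embeds effectively in the free group of rank two (see, e.g., \cite[Lemma~5]{HHNP15}), and applying the embedding to all moves and to the initial word does not change the winner.

Defender's moves are $(a,0)$ and $(b,0)$. For each $c\in\{a,b\}$, Attacker has the moves
\[
\begin{array}{l@{\qquad}l}
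\text{wait:} & (\ov c\,\ov\#\,c\,\#,\ 0),\\[2pt]
\text{start:} & (\ov c\,\ov\#\,c\,q_1,\ 0),\\[2pt]
\text{erase:} & (\ov c\,\ov{q'}\,\ov e\,q,\ z)\quad\text{for each transition $\seq{q,e,q',z}$ of $\A$},\\[2pt]
\text{stop:} & (\ov c\,\ov{q_0},\ 0).
\end{array}
\]
Let $u\in A^*$. We can check whether a prefix of $u$ labels an accepting path of $\A$, and if one does, then $uA^\omega\subseteq L(\A)$. Assume that none does. By Corollary~\ref{prefix}, it suffices to show that Attacker has a winning strategy from $(u\#,0)$ if and only if $uA^\omega\subseteq L(\A)$.

Suppose that $uA^\omega\subseteq L(\A)$. Attacker always takes $c$ to be the letter just played by Defender. Let $p$ be $u$ followed by all the letters that Defender has played so far. Attacker waits until $p$ labels an accepting path, which eventually happens, and in that round plays the start move. The position is then $(pq_1,0)$. Erasing the transitions of the path from last to first leads to $(q_0,0)$, and the stop move leads to $(\varepsilon,0)$.

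Suppose next that $uw\notin L(\A)$ for some $w\in A^\omega$, and let Defender play the letters of $w$. Assume, for a contradiction, that some round ends in $(\varepsilon,0)$, and consider the play up to that round.

Call $\#,q_1,q_0$ the \emph{markers}. The word of each move of Attacker has the form $\ov c\,\ov x\,g\,y$, where $x$ is a marker, $g$ is in the subgroup $G$ generated by $a,b$, and $y$ is a marker or $\varepsilon$. Call the move \emph{matching} if $c$ is the letter just played by Defender and $x$ is the $y$ of Attacker's previous move, or $x=\#$ in the first round. In a matching move, $\ov c\,\ov x$ cancels against the two letters before it. If $r$ moves are not matching, then after these cancellations the product of the play has the form
\[
(g_0y_0)\,h_1\,(\ov{x_1}g_1y_1)\,h_2\cdots h_r\,(\ov{x_r}g_ry_r),\qquad g_j,h_j\in G .
\]
Here each factor $\ov{x_j}g_jy_j$ comes from one move that is not matching and the matching moves after it, and $h_j$ is the product of Defender's letter and $\ov c$ in the first of these rounds.

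We check that no two consecutive occurrences of markers or their inverses cancel. First, $h_j\ne\varepsilon$ or $y_{j-1}\ne x_j$, since the move is not matching. Second, along matching moves the marker can only advance in the order $\#,q_1,q_0$, because $\A$ has no transition from $q_1$ to $q_0$. So if $x_j=y_j$, then the factor comes from wait moves only or from erase moves only. Then $g_j$ is a nonempty word over $\{a,b\}$ or over $\{\ov a,\ov b\}$, and is not the identity. Third, if $y_{j-1}=\varepsilon$, then the occurrence preceding $\ov{x_j}$, if there is one, is also the inverse of a marker. Hence the product is not the identity when $r\geq1$.

So all moves are matching, and the last one is a stop move. Attacker has therefore played some wait moves, one start move, erase moves that trace backwards a path from $q_0$ to $q_1$, and one stop move. The final position is $(p\,v^{-1},z)$, where $p$ is a prefix of $uw$, and $v$ and $z$ are the label and the weight of that path. Thus $v=p$ and $z=0$, which contradicts $uw\notin L(\A)$. \qed

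\end{document}
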